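# A sharp limit on inhibitory synchrony between identical winner-take-all modules coupled by excitatory relays

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Winner-take-all (WTA) modules can be merged into one competition by giving their local inhibitory neurons a common excitatory drive. The circuit of Rutishauser, Slotine and Douglas (2012) does this for $M$ modules with one relay neuron per module and order $M^2$ connections. We determine how far this wiring can be reduced when the modules are identical.

Let each module contain $k$ types of excitatory threshold-linear relay, each making at most $d$ synapses, in a stable network with otherwise arbitrary wiring and weights. For $4\le d\le M$ and $k$ up to about $\ln M$, the least delay with which one module can inhibit all modules evenly, to within a fixed factor greater than one, is

$$\Theta\!\left(\log_d M+\frac{k}{d}\,M^{1/k}\right)$$

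time constants. Quadratic wiring is therefore optimal for one relay type at constant delay. For fixed $k$ and $d$ the delay is polynomial in $M$, even on graphs of logarithmic diameter. A polynomial lower bound also holds for linear relay networks that contain inhibition, if cancellation between synaptic currents is bounded.

For linear excitatory relays, fixed $k$, and bounded hysteresis and resonance, ties between typical pairs of modules are broken at rate $O(dM^{-1/k})$. An explicit circuit attains this order when $M$ is a power of two and $4\le d\le M^{1/k}$. Examples show that nonidentical modules, or relays that combine inhibition with rectification, can escape the delay bound.

## 2 Introduction

Cortical inhibition is mostly local, which restricts the distances over which neurons can compete (Muir & Cook, 2014). Rutishauser, Slotine and Douglas (2012) proposed a way around this restriction. In each WTA module an excitatory relay sums the local activity and sends it to the inhibitory neuron of every module. The inhibitory neurons then act as one. The design repeats a single module and uses only excitation at long range. Its cost, as those authors note, is quadratic wiring. One global summing node would make the wiring linear (Lazzaro et al., 1988), but that node must contact every module.

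Work on distributed averaging suggests a cheaper design in which relays pass the signal on to one another. On a de Bruijn graph, nodes of bounded degree average their initial values in logarithmic time (Delvenne, Carli & Zampieri, 2009). A WTA must instead follow a sustained input, and simple averaging filters then leave a steady error (Freeman, Yang & Lynch, 2006). Cascading the filters reduces this error (Franceschelli & Gasparri, 2019). These constructions do not tell us what the best network can do. The lower bounds known to us concern other resources, such as the memory of nodes on a line (Olshevsky & Tsitsiklis, 2011) or the number of inhibitors in a spiking WTA with unrestricted wiring (Lynch, Musco & Parter, 2016).

Here we prove a lower bound that covers every stable wiring of identical modules with excitatory relays, and we give a circuit that matches it up to a constant factor. The decisive resource is the number of relay cell types. For linear excitatory relays we then show that the same resource limits the speed of winner selection.

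## 3 Results

The main idea is to measure the total activity of each cell type in units of the final rate of its most active member. This counts, in effect, how many cells of that type a signal has reached. The $k$ counts are bounded by a stable linear system whose coefficients are limited by the number of synapses per cell, however large the weights are. Such a system can grow only like a polynomial of degree $k$.

### 3.1 Connectivity and dynamics – one module

Module $i$ contains competing excitatory units $x_{il}$, one inhibitory unit $h_i$, and relays $z_i^1,\dots,z_i^k$, one of each type. Time is measured in units of the common time constant, and $f(y)=\max(0,y)$. The competing units obey

$$\dot x_{il}+x_{il}=f(I_{il}+\alpha x_{il}-\beta_1h_i),\qquad u_i=\beta_2\sum_l x_{il}, \tag{1}$$

where $\beta_1,\beta_2>0$ and thresholds are absorbed into the inputs $I_{il}$. The summed activity $u_i$ drives the module's own relay of type 1.

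### 3.2 Connectivity and dynamics – coupled modules

Collect the units of each type into a vector of length $M$. With $M\times M$ weight blocks $W_{ba}$ and $C_a$, and thresholds $T_0,\dots,T_k\ge0$,

$$\dot z^b+z^b=f\Big(\sum_aW_{ba}z^a+\mathbf 1_{b=1}\,u-T_b\Big),\qquad \dot h+h=f\Big(\sum_aC_az^a-T_0\Big). \tag{2}$$

We make two assumptions unless stated otherwise.

* **Identical modules.** All relays of one type have the same list of at most $d$ outgoing synapses, where the list gives the weight and target type of each synapse. The target *modules* are arbitrary. Thus $W_{ba}$ and $C_a$ have constant column sums, written $\bar W_{ba}$ and $\bar C_a$.
* **Stability.** Every eigenvalue of $W=(W_{ba})$ has real part less than 1.

Weights may depend on $M$, and neither their size nor the number of inputs to a cell is restricted. The network is *excitatory* if $W,C\ge0$. Stability then means that $W$ has spectral radius less than 1.

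If $S$ is the matrix that sums over each type, then $SW=\bar WS$. Since $S$ is onto, every eigenvalue of the $k\times k$ matrix $\bar W$ is an eigenvalue of $W$.

The circuit of Rutishauser et al. (2012) is the case $k=1$, $W=0$, $d=M$, where $C_1$ has diagonal entries $\beta_3$ and off-diagonal entries $\beta_4$.

To test a network, start (2) at rest and hold $u_j=U>0$ in one module, with $u_i=0$ elsewhere. Stars denote final values, and we assume $h^*\ne0$. We use three measures.

* The **spread** is at most $\kappa$ if all $h_i^*$ are positive and $\max_i h_i^*\le\kappa\min_ih_i^*$.
* The **latency** $L$ is the first time at which $\sum_ih_i$ reaches half its final value.
* The **reach** is $R(t)=\sum_ih_i(t)/\max_i|h_i^*|$.

Inhibitory units with equal trajectories have spread 1, so bounded spread is a weak form of synchrony. It implies

$$R(L)\ge \frac{M}{2\kappa}. \tag{3}$$

We write $E_k(y)=\sum_{m=1}^ky^m/m!$. The norm $\|\cdot\|_1$ of a matrix is its largest absolute column sum.

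### 3.3 Limits on the reach of inhibition

#### 3.3.1 Excitatory relays

We first bound the reach of an excitatory network with arbitrary thresholds $T_a\ge0$. The system is cooperative, starts at rest, and is dominated by its stable linear version. Every rate therefore increases to a finite limit.

Treat the inhibitory units as type 0. The *drive* of a unit is its total input before the threshold is subtracted. Let $m_a$ and $Y_a$ be the largest final rate and the largest final drive in type $a$, so that $m_a=f(Y_a-T_a)\le Y_a$. Types with $m_a=0$ never fire and are dropped. By convexity,

$$f(y-T_a)\le \frac{m_a}{Y_a}\,y\qquad(0\le y\le Y_a). \tag{4}$$

Put $\sigma_a(t)=\sum_iz_i^a(t)/m_a$ for the relay types. Summing (2) over modules, and using (4) and $U\le Y_1$, gives

$$\dot\sigma\le(A-\mathbb I)\sigma+e_1,\qquad \dot R\le-R+c^{\mathsf T}\sigma, \tag{5}$$

where $\mathbb I$ is the identity and

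$$A_{ba}=\frac{\bar W_{ba}m_a}{Y_b},\qquad c_a=\frac{\bar C_am_a}{Y_0}.$$

These coefficients have two properties. First, $A$ is diagonally similar to the matrix with entries $(m_b/Y_b)\bar W_{ba}\le\bar W_{ba}$. Its spectral radius is therefore less than 1.

Second, consider the relay of type $a$ whose final rate is $m_a$. If it makes a synapse of weight $w$ on a unit of type $b$, that unit has final drive at least $wm_a$. Hence $wm_a/Y_b\le1$. Summing over the synapses of this one relay gives

$$c_a+\sum_bA_{ba}\le d. \tag{6}$$

It follows that $\|A-\lambda\mathbb I\|_1\le d+1$ for every eigenvalue $\lambda$ of $A$. Since $A\ge0$, we may integrate the inequality (5). The estimate (A1) of the Appendix then gives

$$\|\sigma(t)\|_1\le\int_0^t\|e^{(A-\mathbb I)s}\|_1\,ds\le\sum_{m=1}^k\frac{(d+1)^{m-1}t^m}{m!}.$$

The right side increases with $t$, and $c_a\le d$. So $R(t)\le E_k((d+1)t)$. By (3) and (A2), this bounds the latency from below.

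A second bound comes from path lengths. Give the stimulated relay depth 1, and give any other unit depth one more than the least depth of its presynaptic units. Let $F_0=1$ and

$$F_\ell(t)=\int_0^te^{-(t-s)}F_{\ell-1}(s)\,ds=\Pr[\mathrm{Poisson}(t)\ge\ell]\le t/\ell .$$

For $0\le\vartheta\le1$ we have $f(\vartheta y-T_a)\le\vartheta f(y-T_a)$. Induction on $\ell$ therefore shows that a unit of depth at least $\ell$ has reached at most the fraction $F_\ell(t)$ of its final rate.

For $d\ge2$, at most $d^{\ell-1}$ units have depth less than $\ell$. Take $\ell=1+\lfloor\log_d(M/4\kappa)\rfloor$. If the spread is at most $\kappa$, the inhibitory units among them carry at most a quarter of $\sum_ih_i^*$. Thus $1/2\le1/4+L/\ell$. This completes the proof of the main lower bound.

> **Result 1.** In every stable excitatory network of identical modules,
> $$R(t)\le\sum_{m=1}^k\frac{((d+1)t)^m}{m!}. \tag{7}$$
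> If the spread is at most $\kappa$, then
> $$L\ge\frac{k}{e(d+1)}\Big(\frac{M}{2\kappa}\Big)^{1/k}\qquad\text{for }k\le\ln\frac{M}{2\kappa}, \tag{8}$$
> $$L\ge\frac14\log_d\frac{M}{4\kappa}\qquad\text{for }d\ge2,\ M\ge4\kappa. \tag{9}$$

The proof does not use the number of cells in a type. Adding more cells of the existing types does not help.

#### 3.3.2 Linear relays with inhibition

Next, allow weights of either sign and remove the rectification and thresholds from (2). This describes small deviations from a baseline at which all relays and inhibitory units are active.

Let $m_a$ be the largest absolute final rate in type $a$. Say that the *cancellation* is at most $\Gamma$ if every single final current into a unit of type $b$ has magnitude at most $\Gamma m_b$. A current is a weight times a presynaptic rate, or the input $U$. Linear excitatory networks have cancellation at most 1.

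If $m_b=0$ and $m_a>0$, finite cancellation forces $\bar W_{ba}=0$. It also forces $m_1>0$. The summed rates of the types with $m_b=0$ therefore stay zero. These types form a diagonal block in a block triangular form of $\bar W$, and we drop them.

Equations (5) now hold with equality, with $Y_b$ replaced by $m_b$ and $e_1$ by $(U/m_1)e_1$. The eigenvalues of $A$ have real part less than 1. The argument for (6) gives $\|A\|_1\le\Gamma d$ and $|c_a|\le\Gamma d$, so $\|A-\lambda\mathbb I\|_1\le2\Gamma d$ for each eigenvalue $\lambda$. Applying (A1) and (A2), with $U/m_1\le\Gamma$, gives the following.

> **Result 2.** In a stable linear network of identical modules with weights of either sign and cancellation at most $\Gamma$, we have $|R(t)|\le\frac\Gamma2E_k(2\Gamma dt)$. If the spread is at most $\kappa$ and $k\le\ln(M/\kappa\Gamma)$, then
> $$L\ge\frac{k}{2e\Gamma d}\Big(\frac{M}{\kappa\Gamma}\Big)^{1/k}.$$

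### 3.4 A circuit that attains the limit

Number the modules $0,\dots,M-1$. For an integer $\nu\ge1$, let column $j$ of the matrix $P_\nu$ place weight $1/\nu$ on each of

$$\nu j,\ \nu j+1,\ \dots,\ \nu j+\nu-1\pmod M,$$

counted with multiplicity. These are generalized de Bruijn graphs (Imase & Itoh, 1981). Composing two such steps gives $P_\nu P_{\nu'}=P_{\nu\nu'}$. Each column sums to 1, and each entry is $\lfloor\nu/M\rfloor/\nu$ or $\lceil\nu/M\rceil/\nu$. All entries thus lie in an interval of length at most $1/\nu$ that contains $1/M$.

Choose integers $q,r\ge2$ with $q+r\le d$, and choose $0<p\le1$. Set all thresholds to zero, and let the only nonzero blocks be

$$W_{aa}=(1-p)P_r,\qquad W_{a+1,a}=pP_q,\qquad C_k=pP_q. \tag{10}$$

The modules are identical, and $W$ has spectral radius $1-p$. Rates are nonnegative, so the network is linear. Its transfer matrix from $u$ to $h$ is

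$$B(s)=\frac{1}{1+s}\Big[pP_q\big((1+s)\mathbb I-(1-p)P_r\big)^{-1}\Big]^k=\sum_{m\ge0}\frac{\pi_m\,P_{q^kr^m}}{(1+s)^{m+k+1}}, \tag{11}$$

where the numbers $\pi_m=\binom{m+k-1}{m}p^k(1-p)^m$ sum to 1. For real $s\ge0$, any two entries of $B(s)$ therefore differ by at most

$$\delta=\sum_m\frac{\pi_m}{q^kr^m}=\left[\frac{p}{q\,(1-(1-p)/r)}\right]^k\le\Big(\frac pD\Big)^k,\qquad D=q\Big(1-\frac1r\Big). \tag{12}$$

The same expansion shows that the step responses of any two inhibitory units differ by at most $U\delta$ at all times. Given $0<\varepsilon<1$, choose

$$p=\min\{1,\ D(\varepsilon/M)^{1/k}\}. \tag{13}$$

Then $\delta\le\varepsilon/M$, and the spread is at most $1/(1-\varepsilon)$.

The column sums of (11) are $(1+s)^{-1}(p/(p+s))^k$. So $\sum_ih_i(t)/U$ is the distribution function of a nonnegative random variable with mean

$$\bar L=1+k/p. \tag{14}$$

Markov's inequality gives $L\le2\bar L$.

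#### 3.4.1 Summary of the bounds

Take $r=2$, $q=d-2$ and $\varepsilon=1-1/\kappa$, so that $D\ge d/4$ for $d\ge4$. If $p<1$, then (14) gives $L=O(1+kM^{1/k}/d)$.

If $p=1$, keep only $k'=\lceil\log_q(M/\varepsilon)\rceil\le k$ types. Then $\delta=q^{-k'}\le\varepsilon/M$. Since $q^2\ge d$, we get $L=O(1+\log_dM)$. Together with (8) and (9), this determines the optimum.

> **Result 3.** Fix $\kappa>1$. Let $M\ge16\kappa^2$, $4\le d\le M$ and $1\le k\le\ln(M/2\kappa)$. Among stable excitatory networks of identical modules with at most $k$ relay types and spread at most $\kappa$, the optimal latency is
> $$\Theta\!\left(\log_dM+\frac kd\,M^{1/k}\right), \tag{15}$$
> with constants that depend only on $\kappa$. The lower bound applies to each stimulated module separately. The circuit attains it for all modules.

For bounded $d$, logarithmic latency thus requires order $\log M$ cell types. For $k=1$, inequality (8) requires $\Omega(M^2)$ synapses at constant latency, so the original wiring has the optimal order.

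The coefficient in (7) is also nearly optimal. Take $r=\lceil\sqrt d\,\rceil$ and $q=d-r$, so that $D=d-O(\sqrt d)$. The circuit has $\max_i h_i^*\le U(1/M+\delta)$. As $M\to\infty$ and then $p\to0$, its reach is in the limit at least

$$D^k\int_0^te^{-(t-s)}\frac{s^k}{k!}\,ds,$$

which is asymptotic to $(Dt)^k/k!$ for large $t$.

### 3.5 Accuracy of synchrony

With $\beta_3=\beta_4$ the original circuit is exactly synchronous, whereas (10) slows down as $\varepsilon\to0$. We now show that this is unavoidable for sparse linear networks whose blocks $W_{ba},C_a$ commute with each other. This class contains (10) and every translation-invariant wiring of a ring or torus.

Let $B$ be the steady-state matrix from $u$ to $h$. Its columns have a common sum $\bar B$, which we assume is positive. Write $\operatorname{osc}$ for the largest entry of a vector minus the smallest. The *mismatch* is $\varepsilon=(M/\bar B)\max_j\operatorname{osc}(Be_j)$.

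Because the blocks commute, we can form the $k\times k$ block determinant $Q$ of $\mathbb I-W$. Let $N$ be the same determinant with its first block row replaced by $(C_1,\dots,C_k)$. Both are $M\times M$ matrices, and Cramer's rule gives $BQ=N$.

Each term of $N$ takes one factor from each block column. Counting synapses, with one extra for the identity, shows that a column of $N$ has at most $(d+1)^k$ nonzero entries. That column sums to $\bar B\det(\mathbb I-\bar W)$, which is nonzero by stability. If $M>(d+1)^k$, it also contains a zero. Hence

$$\frac{\bar B\,|\det(\mathbb I-\bar W)|}{(d+1)^k}\le\operatorname{osc}(Ne_j)\le\|Q\|_1\,\frac{\varepsilon\bar B}{M}. \tag{16}$$

In particular $\varepsilon>0$.

Now let the network be excitatory, and let $\mu$ be the decay rate of its slowest relay mode, which is one minus the spectral radius of $W$. Then $|\det(\mathbb I-\bar W)|\ge\mu^k$. Also, $\|Q\|_1$ is at most the permanent of $\mathbb I+\bar W$. Conjugating $\bar W$ by the diagonal matrix with entries $\mathbf 1^{\mathsf T}(\mathbb I-\bar W)^{-1}$ makes its column sums at most 1 and leaves that permanent unchanged. So $\|Q\|_1\le2^k$.

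> **Result 4.** Consider a stable linear network of identical modules with commuting blocks, $\bar B>0$ and $M>(d+1)^k$. Zero mismatch is impossible, whatever the signs of the weights. If the network is excitatory, then
> $$\mu\le2(d+1)(\varepsilon/M)^{1/k}.$$
> For $d\ge4$ and $0<\varepsilon<1$, circuit (10) with $r=2$, $q=d-2$ has mismatch at most $\varepsilon$ and $\mu\ge(d/4)(\varepsilon/M)^{1/k}$.

### 3.6 Speed of winner selection

We now close the loop through (1). In this section the relays are excitatory and $T_0=\dots=T_k=0$. Let $K(s)$ be $\beta_1\beta_2$ times the transfer matrix from $u$ to $h$. A lone winner in module $j$ responds to its own input with transfer function $1/\chi_j(s)$, where

$$\chi_j(s)=s+1-\alpha+K_{jj}(s).$$

We assume $\chi_j(0)>0$ and describe the quality of the WTA by two numbers.

* The **resonance** is at most $\Lambda$ if $|\chi_j(s)|\ge\chi_j(0)/\Lambda$ for all $j$ and all $\operatorname{Re}s\ge0$. A lone winner is then stable, and it amplifies no frequency more than $\Lambda$ times as much as a constant input.
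* The **hysteresis** is at most $H$ if $K_{ij}(0)\le H\chi_j(0)$ for all $i,j$. A lone winner then cannot keep silent a unit whose input exceeds $H$ times its own.

The *selection rate* of two modules is the largest real part of an eigenvalue of the linear system in which one competing unit in each is active. It measures how fast a tie is broken.

#### 3.6.1 An upper limit on the selection rate

This bound needs no assumption of synchrony. Taking the Laplace transform of (7) at $\lambda>0$ gives

$$\sum_i\frac{K_{ij}(\lambda)}{\chi_j(0)}\le H\sum_{m=1}^k\Big(\frac{d+1}{\lambda}\Big)^m. \tag{17}$$

Suppose that modules $i\ne j$ have an eigenvalue $s$ with $\operatorname{Re}s\ge\lambda$. Eliminating the relay and inhibitory variables gives $\chi_i(s)\chi_j(s)=K_{ij}(s)K_{ji}(s)$. Impulse responses are nonnegative, so $|K_{ij}(s)|\le K_{ij}(\lambda)$. Therefore

$$\frac{K_{ij}(\lambda)}{\chi_j(0)}\cdot\frac{K_{ji}(\lambda)}{\chi_i(0)}\ge\Lambda^{-2},$$

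and one of the two factors is at least $1/\Lambda$. By (17), the number of such pairs is at most

$$M\Lambda H\sum_{m=1}^k\Big(\frac{d+1}\lambda\Big)^m\le M\Lambda H\Big(1+\frac{d+1}\lambda\Big)^k.$$

Comparing this with $M(M-1)/4$ gives the limit.

> **Result 5.** Consider identical modules coupled by stable linear excitatory relays, with resonance at most $\Lambda$, hysteresis at most $H$, and $M-1>4\Lambda H$. If at least half of all pairs of modules have selection rate at least $\lambda>0$, then
> $$\lambda\le\frac{d+1}{\big(\frac{M-1}{4\Lambda H}\big)^{1/k}-1}. \tag{18}$$

#### 3.6.2 Stability of the sparse circuit

It remains to show that (10) supports a working WTA. Let $M$ be a power of two and $d\ge4$. Take $r=2$, and let $q$ be the largest power of two not exceeding $d-2$, so that $D\ge d/6$. Use (13) with $\varepsilon=1/8$.

Replace $C_k$ by $\Pi C_k$, where $\Pi$ reverses the binary digits of the module index. The matrix $P_2$ shifts these digits, so $\Pi P_2\Pi=P_2^{\mathsf T}$. Every $\Pi P_2^m$ is therefore symmetric, and by (11) so is $K(s)$.

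Suppose that $n\ge2$ competing units receive constant positive inputs. Any others receive no input and start at zero, so they remain silent. Set

$$\gamma=\frac1{3n\bar L},\qquad\beta_1\beta_2=\gamma M,\qquad\alpha=1+\frac\gamma2. \tag{19}$$

The entries of $K(0)$ lie in $[7\gamma/8,9\gamma/8]$. For real $s\ge0$, any two entries of $K(s)$ differ by at most $\gamma/8$.

Let $G(t)\ge0$ be the integral over $[t,\infty)$ of the impulse response of $K$. Then $K(s)=K(0)-s\hat G(s)$, where the hat denotes the Laplace transform. By (11),

$$\int_0^\infty G_{ij}\,dt\le\gamma M\sum_m\pi_m(m+k+1)\Big(\frac1M+\frac1{q^kr^m}\Big)\le\gamma\bar L(1+M\delta)\le\frac3{8n}. \tag{20}$$

The middle step is Chebyshev's sum inequality, since one factor increases with $m$ and the other decreases.

*One winner is stable.* We have $\chi_j(0)\ge3\gamma/8$, so the hysteresis is at most 3. For $\operatorname{Re}s\ge0$, (20) gives

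$$|\chi_j(s)|\ge|s+\chi_j(0)|-\tfrac12|s|\ge\tfrac12|s+\chi_j(0)|\ge\tfrac12\chi_j(0).$$

So the resonance is at most 2.

*Several winners are unstable.* From here on, index $K$ and $G$ by competing units, using the modules that contain them. On any set of at least two active units, consider the symmetric matrix $X(s)=(s-\gamma/2)\mathbb I+K(s)$ for real $s\ge0$. If $v$ is the difference of two coordinate vectors, then

$$v^{\mathsf T}X(s)v\le2(s-3\gamma/8).$$

For large $s$, $X(s)$ is positive definite. It is therefore singular at some $s\ge3\gamma/8=1/(8n\bar L)$, and this $s$ is an eigenvalue of the linear system.

*Every trajectory settles.* On the $n$ driven units, use the standard energy of symmetric threshold-linear networks (Hahnloser, Seung & Slotine, 2003),

$$V(x)=\tfrac12x^{\mathsf T}X(0)x-I^{\mathsf T}x.$$

All entries of $X(0)$ are positive. So on $x\ge0$ the energy is bounded below and has bounded sublevel sets.

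Integration by parts writes the inhibition as $K(0)x-G*\dot x-\xi(t)$, where $\xi$ depends on the initial state and decays exponentially. Equation (1) becomes, coordinate by coordinate,

$$\dot x=\max\{-x,\ -\nabla V+G*\dot x+\xi\}.$$

Since $x\ge0$, this implies $\dot V\le-|\dot x|^2+\dot x^{\mathsf T}(G*\dot x+\xi)$. By (20), convolution with $G$ has $L^2$ norm at most $3/8$. With norms taken in $L^2[0,t]$,

$$V(x(t))-V(x(0))\le-\tfrac58\|\dot x\|^2+\|\xi\|\,\|\dot x\|.$$

Thus $x$ is bounded and $\dot x$ is square integrable. The whole state is then bounded, so $\dot x$ is Lipschitz in time and tends to zero. The relays and inhibitory units form a stable linear filter of $x$. Every limit point is therefore an equilibrium.

*Almost every trajectory selects one winner.* Exclude a null set of inputs $I$. Then each set of active units supports at most one equilibrium, because a singular principal submatrix of $X(0)$ has a range of measure zero. Also, no silent unit is exactly at threshold at an equilibrium. There are finitely many equilibria and limit sets are connected, so every trajectory converges. The limit has an active unit because $I>0$.

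Near each equilibrium the dynamics are linear. A trajectory that converges to an unstable one must eventually lie in a proper affine subspace. Extend the relay and inhibitory equations linearly to negative rates, so that the flow is Lipschitz in both time directions. The initial states of such trajectories then lie in countably many Lipschitz images of those subspaces, which have measure zero.

> **Result 6.** Let $M$ be a power of two and $d\ge4$, and use the circuit above with $n$ driven units and parameters (19). Its resonance is at most 2 and its hysteresis is at most 3. Every configuration with several active competing units has an eigenvalue of at least $1/(8n\bar L)$. For almost every positive input, and almost every nonnegative initial state of the driven, relay and inhibitory units, the network converges to a state with exactly one winner.

For fixed $k$ and $4\le d\le M^{1/k}$, the choice $n=2$ gives every pair of modules a selection rate $\Omega(dM^{-1/k})$. This matches (18) as $M\to\infty$. Taking $n$ to be the number of all competing units gives convergence with every unit driven, at a lower guaranteed rate. We do not claim that the dependence on $n$ is optimal.

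### 3.7 Coupling outside the assumptions

**One relay per module, with arbitrary weights.** For $k=1$ and zero thresholds, a linear lower bound holds even if the modules differ. Let the network be stable and excitatory, with spread at most $\kappa$ for every stimulated module. Suppose only that each relay contacts at most $d$ inhibitory units.

Put $B=C(\mathbb I-W)^{-1}$, $o^{\mathsf T}=\mathbf 1^{\mathsf T}B$ and $c^{\mathsf T}=\mathbf 1^{\mathsf T}C$. Since $C\le B$, we have $c\le(\kappa d/M)\,o$. Moreover,

$$\frac{d}{dt}\,o^{\mathsf T}z=o_jU-c^{\mathsf T}z\le o_jU.$$

Hence $\sum_ih_i(t)\le(\kappa dt/M)\,o_jU$. The final value is $o_jU$, so $L\ge M/(2\kappa d)$.

**Two relays in nonidentical modules.** Arrange the modules in a balanced binary tree. Let type 1 sum toward the root, and let type 2 copy the result back down and to the local inhibitory unit. This has $d=3$, spread 1 and latency $O(\log M)$. So Result 1 needs identical modules as soon as $k\ge2$.

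**Inhibition together with rectification.** Results 1 and 2 allow either feature separately. Together they let identical modules transmit a maximum in place of a sum.

Let $M=2^m$, $\kappa>1$ and $\eta=\kappa^{-1/(3m)}$. Split the graph of $P_2$ into two permutations, and let $i'$ and $i''$ be the corresponding predecessors of $i$. Use six relay types with zero thresholds and the following drives.

| Unit | $z_i^1$ | $z_i^2,\ z_i^3$ | $z_i^4$ | $z_i^5$ | $z_i^6$ | $h_i$ |
|---|---|---|---|---|---|---|
| Drive | $u_i+\eta(z_i^5+z_i^6)$ | $\eta z_{i'}^1$ | $\eta z_{i''}^1$ | $\eta z_i^2$ | $\eta(z_i^4-z_i^3)$ | $\eta z_i^1$ |

Here $d=4$. Among the relays only type 3 is inhibitory, and it acts locally. Starting from rest, $z^3=z^2$, so $z_i^5+z_i^6$ is driven by $\eta\max(z_i^2,z_i^4)$. In the variables $z^1,z^2,z^4,z^5+z^6,h$, the system contracts in the maximum norm at rate $1-\eta$.

Its steady state has $z_i^{1*}=\eta^{3\operatorname{dist}(j,i)}z_j^{1*}$, and all distances are at most $m$. The spread is therefore at most $\kappa$, and

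$$L\le\frac{\ln(2\kappa/\eta)}{1-\eta}=O(\log M).$$

No final current exceeds $z_j^{1*}$, and every type has a unit with final rate at least $\eta^2(1-\eta^3)z_j^{1*}$. The cancellation is thus only $O(\log M)$, so Result 2 does not extend to rectified networks.

### 3.8 Numerical values

The table evaluates the formulas for $M=10^6$, $d=10$ and $\kappa=2$. The circuit uses $q=7$ and $r=3$. Entries are in time constants and are rounded.

| Relay types $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound on $L$, from (3) and (7) | 22,700 | 64 | 10 | 4.4 |
| Mean delay $\bar L$ of circuit (10) | 429,000 | 607 | 82 | 33 |

## 4 Discussion

Among stable excitatory networks of identical modules, the quadratic wiring of Rutishauser et al. (2012) is necessary for fast and even inhibition when there is one relay type. For any fixed number $k$ of types, order $M^{1+1/k}$ synapses are necessary and sufficient at constant latency and fixed spread greater than one. Below that number, latency rises in inverse proportion to the wiring.

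Short paths between modules are not enough to avoid this cost. In a repeated design, a relay cannot treat a signal that has just left its source differently from one that has travelled far. It passes the same fraction of each to the next type. That fraction must be small, or the modules near the source receive too much inhibition. A small fraction in turn makes the signal linger.

Several ingredients come from earlier work. Circuit (10) combines de Bruijn averaging (Delvenne et al., 2009) with cascaded consensus filters (Franceschelli & Gasparri, 2019). Reducing a network to groups of equivalent cells is familiar from the study of concurrent synchronization (Pham & Slotine, 2007). It is also well known that recurrent amplification slows a network, while feedforward amplification need not (Murphy & Miller, 2009). That observation gives no bound here, because one large feedforward weight supplies any gain. To our knowledge, the new step is (6), which replaces the weights by synapse counts and so gives a bound for all wirings and weights. The resulting dependence on network size comes from communication. It is separate from the dependence on the number of alternatives studied in noisy WTAs with global inhibition (Kriener, Chaudhuri & Fiete, 2017).

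The analysis counts synapses and ignores axon length, conduction delays and spikes. The sparse circuit also needs its recurrent gain to lie within order $p$ of instability. Within the model, fast and even inhibition across many more modules than one axon can contact requires several relay types in series, specialized modules, strong cancellation, or rectified inhibition inside the relay pathway. Whether Result 4 holds without commuting blocks remains open.

## 5 Appendix: Transient growth of stable systems

The first estimate is classical and follows from the formula of Putzer (1966). Let $A$ be a $k\times k$ matrix with eigenvalues $\lambda_1,\dots,\lambda_k$. Suppose that $\operatorname{Re}\lambda_m\le1$ and $\|A-\lambda_m\mathbb I\|_1\le\rho$ for all $m$. Then for $t\ge0$,

$$\|e^{(A-\mathbb I)t}\|_1\le\sum_{m=0}^{k-1}\frac{(\rho t)^m}{m!}. \tag{A1}$$

To prove this, put $Z_0=\mathbb I$ and $Z_m=(A-\lambda_m\mathbb I)Z_{m-1}$. Then $Z_k=0$ by the Cayley–Hamilton theorem. Define

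$$\phi_0(t)=e^{(\lambda_1-1)t},\qquad\phi_m(t)=\int_0^te^{(\lambda_{m+1}-1)(t-s)}\phi_{m-1}(s)\,ds.$$

Differentiation shows that $e^{(A-\mathbb I)t}=\sum_{m<k}\phi_m(t)Z_m$. By induction, $|\phi_m(t)|\le t^m/m!$ and $\|Z_m\|_1\le\rho^m$, which gives (A1).

The second estimate inverts $E_k$. For $y\ge0$,

$$E_k(y)\ge X\ge e^k\quad\Longrightarrow\quad y\ge\frac ke\,X^{1/k}. \tag{A2}$$

Indeed, $E_k(y)<e^y$ forces $y>k$. Then $E_k(y)\le(y/k)^kE_k(k)\le(ey/k)^k$.

## References

Delvenne, J.-C., Carli, R., & Zampieri, S. (2009). Optimal strategies in the average consensus problem. *Systems & Control Letters, 58*.

Franceschelli, M., & Gasparri, A. (2019). Multi-stage discrete time and randomized dynamic average consensus. *Automatica, 99*.

Freeman, R. A., Yang, P., & Lynch, K. M. (2006). Stability and convergence properties of dynamic average consensus estimators. *IEEE Conference on Decision and Control*.

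Hahnloser, R. H. R., Seung, H. S., & Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation, 15*.

Imase, M., & Itoh, M. (1981). Design to minimize diameter on building-block network. *IEEE Transactions on Computers, C-30*.

Kriener, B., Chaudhuri, R., & Fiete, I. R. (2017). How fast is neural winner-take-all when deciding between many options? bioRxiv 231753.

Lazzaro, J., Ryckebusch, S., Mahowald, M. A., & Mead, C. A. (1988). Winner-take-all networks of O(N) complexity. *Advances in Neural Information Processing Systems, 1*.

Lynch, N., Musco, C., & Parter, M. (2016). Computational tradeoffs in biological neural networks: Self-stabilizing winner-take-all networks. arXiv:1610.02084.

Muir, D. R., & Cook, M. (2014). Anatomical constraints on lateral competition in columnar cortical architectures. *Neural Computation, 26*.

Murphy, B. K., & Miller, K. D. (2009). Balanced amplification: A new mechanism of selective amplification of neural activity patterns. *Neuron, 61*.

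Olshevsky, A., & Tsitsiklis, J. N. (2011). A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control, 56*.

Pham, Q.-C., & Slotine, J.-J. (2007). Stable concurrent synchronization in dynamic system networks. *Neural Networks, 20*.

Putzer, E. J. (1966). Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. *American Mathematical Monthly, 73*.

Rutishauser, U., Slotine, J.-J., & Douglas, R. J. (2012). Competition through selective inhibitory synchrony. *Neural Computation, 24*(8), 2033–2052. arXiv:1201.2845.
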